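# One Bit per Block: A Short Proof for Differentially Private Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra and Thakurta showed that upper confidence bound (UCB) sampling and Thompson sampling have differentially private variants with poly-logarithmic regret. We give a short proof of both results, with smaller bounds. The chosen arm is held for $\lceil 1/\epsilon\rceil$ steps, and the non-private algorithm is then shown one random bit. Privacy follows by comparing two fractions. The bits form an ordinary Bernoulli bandit, so the regret analysis has no privacy noise to control. The only outside results used in the proofs are the inequalities of Hoeffding and Jensen.

## 1 INTRODUCTION

In a stochastic bandit problem, a learner pulls one of $k$ arms at each of $T$ steps and sees only the reward of that arm. When the rewards come from individuals, the sequence of pulls should reveal little about any one of them. Mishra and Thakurta [15] showed that UCB sampling [5] and Thompson sampling [21] can be made $\epsilon$-differentially private while keeping their regret poly-logarithmic in $T$.

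Their algorithms perturb the reward totals with Laplace noise arranged in binary trees [7, 10], and then compensate for that noise. The simplest later proofs we know of [6, 12, 17] replace the trees by epochs of geometrically growing length. They still need the Laplace mechanism, a tail bound for its noise, a correction to the confidence radius or the posterior, and a sum over epochs.

Thompson sampling has a further difficulty, present even without privacy. One must bound the expected reciprocal of a Beta tail probability. The standard argument [2, Lemma 4] separates small and large samples, splits a binomial sum into four ranges, and imports sharp estimates of partial binomial sums.

The proof in Sections 3 and 4 needs none of these steps.

### 1.1 Our Contributions

- ***Private UCB sampling [Section 3].*** We reduce private learning to non-private learning on a Bernoulli bandit whose gaps are one third of the original gaps. One union bound then gives the guarantee of [15], improved by a factor of order $k\log^2T$ when $\epsilon\le1$.
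- ***Private Thompson sampling [Section 4].*** The same reduction applies to the unmodified Beta sampling rule. We prove the non-private bound in full, replacing the binomial estimates by Jensen's inequality and the integral of a polynomial. No concentration inequality is used.
- ***The original UCB algorithm [Section 5].*** Our variants differ from those in [15]. To cover the literal statement as well, we prove the UCB guarantee for the tree-based algorithm of [15] itself. That section uses known techniques and is independent of the other two.

Our aim is simplicity. For small $\epsilon$, the algorithms of [6, 12, 17] have the better rate $\sum_a(1/\Delta_a+1/\epsilon)\log T$, where $\Delta_a$ is the gap of arm $a$. That rate is optimal [14, 19], and we do not recover it.

**Closest earlier work.** Asi, Raman and Talwar [3] privatize adversarial bandit algorithms by holding an arm for $\lceil1/\epsilon\rceil$ steps and adding Laplace noise to the block average. Their base algorithm must therefore tolerate unbounded feedback. Updating once every $1/\epsilon$ pulls appears earlier in [22].

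Our bit is randomized response [23], in its form for bounded numbers [8]. It has been applied to single rewards for locally private UCB [16] and Thompson sampling [13], at a cost of order $1/\epsilon^2$. Rounding a reward to a bit appears in [1]. The reduction here combines the block with the bit.

The UCB argument in Section 3 is the textbook one [20]. In Section 4, charging bad pulls to pulls of the best arm is due to Agrawal and Goyal [2, Lemma 1]. Controlling a posterior through likelihood ratios is classical in Bayesian consistency [18], but we have not seen the proof of Lemma 7 elsewhere.

## 2 BACKGROUND AND PROBLEM DEFINITION

### 2.1 Background on Differential Privacy

Let $\mathcal C$ be the set of arms. A data set is a sequence $\mathcal D=(f_1,\dots,f_T)$ of reward functions $f_t:\mathcal C\to[0,1]$. At time $t$ the algorithm pulls an arm $a(t)$ and observes $f_t(a(t))$. Its output is the sequence of pulls.

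**Definition 1** (Differential privacy [9])**.** *An algorithm is $\epsilon$-differentially private if replacing any one $f_t$, in any data set, changes the probability of every set of outputs by a factor of at most $e^\epsilon$.*

The output space is finite, so it suffices to check single outputs.

### 2.2 Background on Stochastic Multi-arm Bandits

For the regret bounds, the rewards are independent, and those of arm $a$ have a fixed distribution with mean $\mu_a$. Fix a best arm $*$ and put $\Delta_a=\mu_*-\mu_a$. If arm $a$ is pulled $T_a$ times, the expected regret is

$$T\mu_*-\mathbb E\sum_{t=1}^T f_t(a(t))=\sum_a\Delta_a\,\mathbb E[T_a].\tag{1}$$

Here and below, sums over $a$ range over arms with $\Delta_a>0$. Identity (1) also holds conditionally on the algorithm's coins, since they are independent of the data.

We use two standard facts. First, the law of a run is unchanged if an i.i.d. list of rewards is drawn for each arm in advance, and the $n$-th pull of that arm reveals its $n$-th entry. Second, the average $\bar X_n$ of $n$ independent $[0,1]$ variables of mean $\mu$ satisfies Hoeffding's inequality [11]: for $r\ge0$, each of $\Pr[\bar X_n\ge\mu+r]$ and $\Pr[\bar X_n\le\mu-r]$ is at most $e^{-2nr^2}$.

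### 2.3 Problem Definition

Throughout, $k,T\ge2$ and $0<\gamma<1$. Logarithms are natural, and ties are broken in a fixed order. We prove the following.

**Theorem 2** (Main theorem; [15, Theorems 3, 4, 7 and 8])**.**

*(a) UCB sampling has an $\epsilon$-differentially private variant for which, with probability at least $1-\gamma$ over its coins, the expected regret over the data is*

$$O\left(\sum_a\left(\frac{k\log^2T\,\log(kT/\gamma)}{\epsilon\Delta_a}+\Delta_a\right)\right).\tag{2}$$

*(b) Let $\epsilon<1$, and let $\Delta$ be the smallest positive gap. Thompson sampling has an $\epsilon$-differentially private variant with expected regret*

$$O\left(\frac{k\log^3T}{\epsilon^2\Delta^2}\right).\tag{3}$$

Part (a) needs an upper limit on $\epsilon$, because even non-private UCB has regret growing like $\log T$ [14]. The proof in [15] implicitly assumes $\epsilon=O(k\log T\log(kT/\gamma))$. Section 3 gives (2) for all $\epsilon\le k\log^2T$, and Section 5 gives it on the whole implicit range. For part (b), [15] also assumes binary rewards, a unique best arm and a lower bound on $T$. We need none of these assumptions.

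## 3 PRIVATE UCB SAMPLING

**Background on UCB sampling.** Put $L=\log(kT/\gamma)>1$. We use the version of UCB that chooses each arm once and afterwards chooses an arm of largest index. An arm that has returned $n$ observations, with average $\bar Y$, has index $\bar Y+\sqrt{L/n}$.

### 3.1 Private UCB Sampling: Algorithm and Analysis

The following procedure accepts any bandit algorithm $\mathcal A$ for binary rewards.

> **Algorithm 1** One bit per block
>
> **Input:** horizon $T$, privacy parameter $\epsilon>0$, base algorithm $\mathcal A$.
>
> 1. Set $B=\lceil1/\epsilon\rceil$. Cut time into blocks of $B$ steps, the last possibly shorter.
> 2. In block $j$, ask $\mathcal A$ for an arm $A_j$ and pull it throughout the block. Let $S_j$ be the total reward.
> 3. Unless this is the last block, give $\mathcal A$ a freshly drawn bit $Y_j$ as the reward of $A_j$, where
> $$\Pr[Y_j=1]=\frac{B+S_j}{3B},\qquad \Pr[Y_j=0]=\frac{2B-S_j}{3B}.\tag{4}$$

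#### 3.1.1 Privacy Analysis

**Theorem 3** (Privacy guarantee)**.** *For every $\mathcal A$, Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* Fix a sequence of arms and bits. Its probability is a product of the choice probabilities of $\mathcal A$, which do not involve the data, and one fraction from (4) for each bit. Replacing one $f_t$ changes at most one numerator, by at most $1$. Every numerator is at least $B$, so the product changes by a factor of at most $1+1/B\le e^\epsilon$. Now sum over the bits. □

#### 3.1.2 Regret Analysis

**Theorem 4** (Utility guarantee)**.** *Let $\mathcal A$ be UCB. With probability at least $1-\gamma$ over the coins of Algorithm 1, its expected regret over the data is at most*

$$38\left\lceil\frac1\epsilon\right\rceil\sum_a\frac{\log(kT/\gamma)}{\Delta_a}.$$

Let $N_a$ be the number of times $\mathcal A$ chooses $a$, so that $T_a\le BN_a$.

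**Lemma 5.** *The arms and bits in Algorithm 1 are distributed as a run of $\mathcal A$, of at most $T$ steps, on the Bernoulli bandit with means $p_a=(1+\mu_a)/3$.*

*Proof.* Condition on the earlier arms and bits and on $A_j=a$. The rewards of block $j$ are independent of this information, so $S_j$ has mean $B\mu_a$. By (4), $Y_j=1$ with probability $p_a$. □

*Proof of Theorem 4.* Consider the Bernoulli bandit of Lemma 5. By Hoeffding's inequality, except with probability $2kTe^{-2L}\le\gamma/T$, the average of the first $n$ bits of every arm is within $\sqrt{L/n}$ of its mean for all $n\le T$. In that case, if $a$ is chosen after returning $n\ge1$ bits, then

$$p_*\le\text{index of }*\le\text{index of }a\le p_a+2\sqrt{L/n}.$$

Since $p_*-p_a=\Delta_a/3$, this forces $n\le36L/\Delta_a^2$. Hence $N_a\le37L/\Delta_a^2$.

Thus the event $F$ that $T_a>37BL/\Delta_a^2$ for some suboptimal $a$ has probability at most $\gamma/T$. It follows that $\Pr[F\mid\text{coins}]$ exceeds $1/T$ with probability at most $\gamma$. For all other values of the coins,

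$$\mathbb E[T_a\mid\text{coins}]\le \frac{37BL}{\Delta_a^2}+T\cdot\frac1T\le\frac{38BL}{\Delta_a^2}.$$

Substitute this in (1). □

Theorems 3 and 4 give Theorem 2(a) for $\epsilon\le k\log^2T$, since then $\lceil1/\epsilon\rceil=O(k\log^2T/\epsilon)$.

## 4 PRIVATE THOMPSON SAMPLING

**Background on Thompson sampling.** Suppose an arm has returned $n$ bits, of which $s$ are ones. Its *posterior* is $\mathsf{Beta}(s+1,n-s+1)$, whose density on $[0,1]$ is proportional to

$$\ell(x)=x^s(1-x)^{n-s}.$$

At each step, Thompson sampling draws $\theta_b$ from the posterior of each arm $b$, independently, and chooses the arm with the largest draw.

### 4.1 Private Thompson Sampling: Algorithm and Analysis

We run Algorithm 1 with this rule as $\mathcal A$. There is no gap estimation and no forced exploration.

Some departure from [15, Algorithm 2] is necessary if (3) is to hold uniformly in $k$. That algorithm begins by pulling every arm $192k\log T/\epsilon$ times. Take $\epsilon=1/2$, $T=k^3$, and $k-1$ arms of gap $1/2$. For large $k$, these pulls alone cost $192k(k-1)\log T$, which is not $O(k\log^3T)$.

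#### 4.1.1 Privacy Analysis

Theorem 3 applies without change.

#### 4.1.2 Regret Analysis

**Theorem 6** (Utility guarantee)**.** *Let $\mathcal A$ be Thompson sampling. The expected regret of Algorithm 1 is at most*

$$243\left\lceil\frac1\epsilon\right\rceil\sum_a\frac{1+\log T}{\Delta_a}.$$

A single estimate handles both the best arm and the suboptimal arms. Recall that the *odds* of an event of probability $q$ are $q/(1-q)\ge q$.

**Lemma 7** (Posterior odds)**.** *Let $0<y<p\le1$, $\delta=(p-y)/3$ and $c=4\delta^2$. Form the posterior from $n\ge0$ independent bits of mean $p$, and let $W_n$ be the odds it assigns to $[0,y]$. Then*

$$\mathbb E[W_n]\le\frac{e^{-cn}}{c(n+1)}.$$

*Proof.* Let $I=[y+\delta,y+2\delta]$. Shrink the range of integration in the denominator to $I$, and apply Jensen's inequality to $v\mapsto1/v$:

$$W_n=\frac{\int_0^y\ell(x)\,dx}{\int_y^1\ell(z)\,dz}\le\frac1{\delta^2}\int_0^y\!\int_I\frac{\ell(x)}{\ell(z)}\,dz\,dx.$$

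The integrand is a product of $n$ independent nonnegative factors, one for each bit. Each factor has mean

$$p\,\frac xz+(1-p)\,\frac{1-x}{1-z}=1-\frac{(p-z)(z-x)}{z(1-z)}\le1-4\delta(y+\delta-x).$$

The right side is therefore nonnegative for $x\in[0,y]$. It is affine in $x$, with slope $4\delta$ and value $1-c$ at $x=y$. Hence

$$\mathbb E[W_n]\le\frac1\delta\int_0^y\bigl(1-4\delta(y+\delta-x)\bigr)^n\,dx\le\frac{(1-c)^{n+1}}{c(n+1)}\le\frac{e^{-cn}}{c(n+1)}.\qquad\square$$

*Proof of Theorem 6.* Consider the Bernoulli bandit of Lemma 5, and fix a suboptimal arm $a$. Put

$$y=\frac{p_a+p_*}2,\qquad c=\frac{(p_*-p_a)^2}9=\frac{\Delta_a^2}{81},\qquad M=\frac{1+\log T}c,\qquad u=\left\lceil\frac{\log T}c\right\rceil\le M.$$

Let $W_n$ be the posterior odds of $\theta_*\le y$ given the first $n$ bits of arm $*$. Let $V_n$ be the posterior odds of $\theta_a>y$ given the first $n$ bits of arm $a$. Lemma 7 applies to $W_n$ and, after exchanging zeros and ones, to $V_n$. Summing the harmonic series gives

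$$\sum_{0\le n<T}\mathbb E[W_n]\le M,\qquad\sum_{u\le n<T}\mathbb E[V_n]\le\frac MT.\tag{5}$$

Let $n_b(j)$ count the choices of arm $b$ before step $j$. Every step that chooses $a$ is of one of three kinds.

1. *$n_a(j)<u$.* There are at most $u\le M$ such steps.

2. *$n_a(j)\ge u$ and $\theta_a>y$.* Given the past, this has probability at most $V_{n_a(j)}\mathbf 1\{n_a(j)\ge u\}\le\sum_{u\le n<T}V_n$. By (5), the expected number of such steps is at most $M$.

3. *$\theta_a\le y$, so that every draw is at most $y$.* Given the past, the draws are independent, and so
$$\begin{aligned}\Pr[\text{all draws}\le y\mid\text{past}]&=W_{n_*(j)}\Pr[\theta_*>y,\ \text{all other draws}\le y\mid\text{past}]\\&\le W_{n_*(j)}\Pr[A_j=*\mid\text{past}].\end{aligned}$$
The expected number of such steps is thus at most $\mathbb E\sum_jW_{n_*(j)}\mathbf 1\{A_j=*\}$. Each $W_n$ occurs at most once in this sum, so (5) bounds the expectation by $M$.

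Therefore $\mathbb E[T_a]\le B\,\mathbb E[N_a]\le3BM=243B(1+\log T)/\Delta_a^2$. Substitute this in (1). □

For $\epsilon<1$, the bound is $O(k\log T/(\epsilon\Delta))$. Together with Theorem 3, this proves Theorem 2(b).

## 5 THE ORIGINAL UCB ALGORITHM

### 5.1 Tree-based UCB Sampling: Algorithm and Analysis

We recall [15, Algorithm 1], writing $h=\lceil\log_2T\rceil$ for the tree depth that is denoted there by $\log T$. Put

$$\lambda=kh/\epsilon,\qquad\Gamma=h\lambda\log(kTh/\gamma).$$

Each arm has one node for every dyadic interval of its pull numbers, of length $1,2,4,\dots,2^{h-1}$. A node stores the total reward of those pulls plus independent noise of density $e^{-|z|/\lambda}/(2\lambda)$. All noise can be drawn in advance.

After $n<T$ pulls of an arm, its noisy total $r$ is the sum of the at most $h$ nodes given by the binary expansion of $n$. The algorithm pulls every arm once. At each later time $t$, it pulls an arm maximizing

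$$\frac rn+\sqrt{\frac{2\log t}n}+\frac\Gamma n.$$

#### 5.1.1 Privacy Analysis

**Theorem 8** (Privacy guarantee)**.** *The tree-based algorithm is $\epsilon$-differentially private.*

*Proof.* We use the usual translation argument. Fix a sequence of pulls. Along it, replacing one $f_t$ changes one observed reward, by at most $1$, and this reward lies in at most $h$ nodes. Shift the noise in those nodes by the opposite amount. Every stored value is then unchanged, so the shift matches the noise vectors that produce this sequence on the two data sets. It changes their density by a factor of at most $e^{h/\lambda}\le e^\epsilon$. □

#### 5.1.2 Regret Analysis

**Theorem 9** (Utility guarantee)**.** *With probability at least $1-\gamma$ over the noise, the expected regret of the tree-based algorithm over the data is at most*

$$\sum_a\left(\frac{8\log T}{\Delta_a}+4\Gamma+2\Delta_a\right).$$

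It is known that the cost of tree noise is additive; see the introduction of [17]. We bound the tail of $T_a$ by examining a single pull, following Audibert, Munos and Szepesvári [4].

*Proof.* The noisy totals involve at most $kTh$ noise variables. Each exceeds $\Gamma/h$ in absolute value with probability $\gamma/(kTh)$. So with probability at least $1-\gamma$, none does. Fix such noise. Every noisy total is then within $\Gamma$ of the true total, and the law of the data is unaffected.

Fix a suboptimal arm $a$ and an integer $n\ge u:=8\log T/\Delta_a^2+4\Gamma/\Delta_a$. By the arithmetic–geometric mean inequality,

$$2\sqrt{\frac{2\log T}n}+\frac{2\Gamma}n\le\frac{\Delta_a}2+\frac{4\log T}{n\Delta_a}+\frac{2\Gamma}n\le\Delta_a.\tag{6}$$

Let $\bar X_{b,m}$ be the average of the first $m$ rewards of arm $b$. If $T_a>n$, then pull number $n+1$ of arm $a$ occurs at some time $t$, when arm $*$ has had $m\ge1$ pulls. Since $n+m<t\le T$, comparing the two indices gives

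$$\bar X_{*,m}+\sqrt{\frac{2\log(n+m)}m}\le\bar X_{a,n}+\sqrt{\frac{2\log T}n}+\frac{2\Gamma}n.$$

Either the left side is at most $\mu_*$, or the right side is at least $\mu_*$. In the second case, (6) gives $\bar X_{a,n}\ge\mu_a+\sqrt{2\log T/n}$. Hoeffding's inequality and a union bound over $m$ yield

$$\Pr[T_a>n]\le\sum_{m\ge1}(n+m)^{-4}+T^{-4}\le\frac1{3n^3}+T^{-4}.$$

These bounds sum to less than $1$ over $u\le n<T$. Hence $\mathbb E[T_a]\le\lceil u\rceil+1\le u+2$, and (1) gives the claim. □

Since $\Gamma=\Theta(k\log^2T\log(kT/\gamma)/\epsilon)$ and $\Delta_a\le1$, this gives (2) whenever $\epsilon=O(k\log T\log(kT/\gamma))$. Theorem 2(a) therefore holds on its whole range, and for the original algorithm.
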